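\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Exact Penalty Parameter Independent of the Network Size\\
for Sensor Network Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor network localization (SNL) becomes a multiconvex problem when the
matrix of sensor positions is split into two factors whose difference is
penalized. Nishijima and Nakata showed that block coordinate descent makes the
factors agree if the penalty parameter exceeds a threshold. Their threshold
depends on the initial point and can grow like the square root of the number
of sensors. We remove both dependences. Suppose that each sensor has at most
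$\Delta$ neighbors and lies within $h$ hops of an anchor, and that the true
and measured edge lengths are at most $\rho$. We prove that the factors agree
at every stationary point once the parameter is at least
$(16\Delta)^{\kappa_h}\rho^2$, where $\kappa_h=2(3/2)^h-1$. We also show that
this exponent is optimal for every $h$: in dimension at least two and for
$\Delta\ge80$, the parameter $(\Delta/80)^{\kappa_h}\rho^2$ can leave the
factors different at every global minimizer. For networks defined by a radio
range, we obtain a threshold that is polynomial in $\Delta$ and $h$. For random
placements, it suffices to take a constant multiple of $\rho^2$ times the sum
of the mean degree and a polylogarithmic term.
\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
In sensor network localization (SNL), we are given the positions
$a_{m+1},\dots,a_{m+n}\in\mathbb{R}^d$ of $n$ anchors, and we wish to find the
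positions of sensors $1,\dots,m$. The data are measured distances
$d_{ij}\ge0$, possibly with errors, for the pairs in a set
$E=E_{\rm ss}\cup E_{\rm sa}$ of sensor--sensor and sensor--anchor edges.
Fitting the squared distances by least squares is a semidefinite programming
problem with a rank constraint \cite{BY}, to which the Burer--Monteiro
factorization \cite{BM} applies. Nishijima and Nakata \cite{NN} used two
factors $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$ in
$\mathbb{R}^{d\times m}$. With $u_k=v_k=a_k$ for each anchor $k$, let
\[
f(U,V):=\frac12\sum_{ij\in E}
\bigl((u_i-u_j)^\top(v_i-v_j)-d_{ij}^2\bigr)^2 .
\]
The rank-constrained problem amounts to minimizing $f$ subject to $U=V$. They
replaced it by
\begin{equation}\label{prob}
\min_{U,V}\quad F(U,V;\gamma):=\frac{\gamma}{2}\|U-V\|_F^2+f(U,V),
\end{equation}
where $\gamma>0$, and minimized $F$ exactly over
$u_1,\dots,u_m,v_1,\dots,v_m$ in cyclic order. We call this block coordinate
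descent method BCD.

They proved two facts about BCD, assuming that each sensor is joined to some
anchor by a path. First, for every $\gamma>0$ and every initial point, all
accumulation points of the iterates are stationary points of $F$
\cite[Theorem~3]{NN}. Second, if $U^{(0)}=V^{(0)}$ and
\begin{equation}\label{old}
\gamma>\frac12\sqrt{2f(U^{(0)},V^{(0)})}\,
\max_{1\le i\le m}\sqrt{4|E_{\rm ss}[i]|+|E_{\rm sa}[i]|},
\end{equation}
then these accumulation points satisfy $U=V$ \cite[Theorem~4]{NN}. Here
$E_{\rm ss}[i]$ and $E_{\rm sa}[i]$ are the sets of sensors and anchors
adjacent to $i$. The second fact is what makes the output of BCD a solution
candidate for SNL. However, it covers only one level set of $F$. Moreover,
\eqref{old} involves the total residual of the network, so at a fixed residual
per edge it grows at least like $\sqrt m$.

The same splitting has been studied in other settings. Zhu \textit{et al.}
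\cite{Zhu} used it for symmetric nonnegative matrix factorization, with a
threshold that also involves the initial residual, and Liu \textit{et al.}
\cite{Liu} treated a masked version of that problem. Wu and Gao \cite{WG}
adapted BCD to multi-robot state estimation. For general models, Yang
\textit{et al.} \cite{Yang} and Hu \cite{Hu1} gave spectral conditions for
agreement, which are evaluated at the stationary point in question. The
threshold that Hu derives from them for general smooth losses again involves
the square root of the initial objective value. Agreement at all stationary
points is known for least squares with a positive semidefinite target observed
on disjoint full blocks \cite{Hu1}, and for a metric learning model in which
the gradient of the supervised loss has eigenvalues bounded above \cite{Hu2}.
Problem~\eqref{prob} has neither structure. To our knowledge, no threshold
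independent of the network size has been given for it.

In this paper, we call $\gamma$ \emph{exact} if every stationary point of
$F(\cdot,\cdot\,;\gamma)$ satisfies $U=V$. We show that exactness can be
guaranteed from three local quantities: the maximum degree $\Delta$ of a
sensor, the maximum number $h$ of hops from a sensor to the nearest anchor, and
a bound $\rho$ on the edge lengths. Let
\[
\kappa_h:=2(3/2)^h-1 .
\]
First, every $\gamma\ge(16\Delta)^{\kappa_h}\rho^2$ is exact
(Theorem~\ref{thm:main}). Second, the order $\Delta\rho^2$ suffices when a
fixed fraction of the neighbors of each sensor are anchors
(Theorem~\ref{thm:theta}). Third, the exponent $\kappa_h$ cannot be lowered for
any $h$ when $d\ge2$ (Theorem~\ref{thm:lower}). Finally, for networks defined
by a radio range, the threshold is polynomial in both $\Delta$ and $h$
(Theorem~\ref{thm:radio}). We apply these results to the random model used in
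the experiments of \cite{NN} (Corollary~\ref{cor:random}).

Our proofs borrow several ideas. Pairing the stationarity equations with $U-V$
is the starting point of \cite{Zhu,NN,Hu1}. Truncated test functions
\cite{Sta}, invariant regions \cite{CCS}, and exponential weights \cite{Agm}
come from partial differential equations, and the path counting in
Section~\ref{sec:radio} is a standard way to prove a Poincar\'e inequality
\cite{DS}. The obstacle to using these tools here is that $f$ does not control
the edge lengths when $U\ne V$. Lemma~\ref{lem:edge} overcomes it, one edge at
a time.

Section~\ref{sec:main} presents the new range of $\gamma$ and proves that it is
valid and has the optimal exponent. Section~\ref{sec:radio} treats the radio
range model, and Section~\ref{sec:conclusion} concludes with open questions.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm,
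and $[t]_+:=\max\{t,0\}$.
\item A node is a sensor or an anchor. For a sensor $i$, we put
$E[i]:=E_{\rm ss}[i]\cup E_{\rm sa}[i]$. A sum over $ij\in E$ counts each edge
once.
\item For vectors $y_i$ indexed by the nodes, we write $y_{ij}:=y_i-y_j$.
\item Given $(U,V)$, we put $w_i:=(u_i+v_i)/2$ and $s_i:=(u_i-v_i)/2$, so that
$w_k=a_k$ and $s_k=0$ at an anchor $k$. We also put $W:=(U+V)/2$,
$S:=(U-V)/2$, and
\[
t_{ij}:=\|s_{ij}\|^2,\qquad
\alpha_{ij}:=u_{ij}^\top v_{ij}-d_{ij}^2=\|w_{ij}\|^2-t_{ij}-d_{ij}^2 .
\]
\end{itemize}

\section{Proposed range and analyses}\label{sec:main}
\subsection{Proposed range}
We describe a network by positive integers $\Delta,h$ and a real number
$\rho>0$.

\begin{assumption}\label{asm}
The network has the following properties.
\begin{enumerate}[(a)]
\item Each sensor has at most $\Delta$ neighbors.
\item Each sensor is joined to an anchor by a path with at most $h$ edges.
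\item There are points $x_i\in\mathbb{R}^d$, with $x_k=a_k$ at the anchors,
such that $\|x_{ij}\|\le\rho$ and $d_{ij}\le\rho$ for all $ij\in E$.
\end{enumerate}
\end{assumption}

Every network considered in \cite{NN} satisfies this assumption for some
$(\Delta,h,\rho)$. The points $x_i$ need not be known. For example, they can be
the true positions, with $\rho$ the larger of the radio range and the largest
measured distance. We propose the range
\begin{equation}\label{new}
\gamma\ge(16\Delta)^{\kappa_h}\rho^2 .
\end{equation}
It improves on \eqref{old} in two respects.
\begin{enumerate}[(i)]
\item It applies to all stationary points. Hence BCD may start anywhere, also
with $U^{(0)}\ne V^{(0)}$, and it may be replaced by any other method that
finds stationary points.
\item It does not involve $m$, $n$, or $d$. Enlarging a network without
changing $(\Delta,h,\rho)$ requires no increase in $\gamma$.
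\end{enumerate}

\subsection{Analyses of the proposed range}
Multiplying all positions and distances by $c>0$ and $\gamma$ by $c^2$
multiplies $F$ by $c^4$. We may therefore normalize $\rho$ in each proof.
First, we show that range~\eqref{new} is valid.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, every $\gamma$ satisfying \eqref{new} is exact. In
particular, from any initial point, each accumulation point of BCD has the form
$(W,W)$, where $W$ is a stationary point of $W\mapsto f(W,W)$.
\end{theorem}

We will compare $w_i$ with its projection onto a ball centered at $x_i$. Three
lemmas prepare this comparison.

\begin{lemma}\label{lem:identity}
Let $(U,V)$ be a stationary point of $F$, and let $\phi_i\in\mathbb{R}^d$ be
any vectors that vanish at the anchors. Then
\begin{equation}\label{identity}
\sum_{ij\in E}\alpha_{ij}\bigl(w_{ij}^\top\phi_{ij}-t_{ij}\bigr)
+2\gamma\|S\|_F^2=0 .
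\end{equation}
Under Assumption~\ref{asm}, we also have
\begin{equation}\label{degree}
\sum_{ij\in E}t_{ij}\le2\Delta\|S\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla_{u_i}F=2\gamma s_i+\sum_{j\in E[i]}\alpha_{ij}v_{ij}$ and
$\nabla_{v_i}F=-2\gamma s_i+\sum_{j\in E[i]}\alpha_{ij}u_{ij}$. Their sum and
difference give
\begin{equation}\label{stationary}
\sum_{j\in E[i]}\alpha_{ij}w_{ij}=0,\qquad
\sum_{j\in E[i]}\alpha_{ij}s_{ij}=2\gamma s_i .
\end{equation}
Pair the first equation with $\phi_i$ and the second with $s_i$, subtract, and
sum over the sensors. This yields \eqref{identity}. Inequality~\eqref{degree}
follows from $t_{ij}\le2\|s_i\|^2+2\|s_j\|^2$.
\end{proof}

The next lemma bounds one term of \eqref{identity}. Its point is that the
coefficient of $t$ on the right depends only on the comparison vector $y$,
however large $w$ is.

\begin{lemma}\label{lem:edge}
Let $y,\phi\in\mathbb{R}^d$, $w=y+\phi$, and $t,\delta\ge0$. Then
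\[
(\|w\|^2-t-\delta^2)(w^\top\phi-t)\ \ge\
(\|y\|^2-\delta^2)\,y^\top\phi-\delta^3\|\phi\|-\|y\|^2t .
\]
\end{lemma}

\begin{proof}
Put $q=y^\top\phi$, $\beta=\|y\|^2-\delta^2$, and $\sigma=\|\phi\|^2+q-t$. The
left side is $H=\sigma(\sigma+q+\beta)$. For each real $\lambda$, completing
the square gives $H-\lambda\sigma\ge-(q+\beta-\lambda)^2/4$. Thus, for
$\lambda\le\|y\|^2$,
\[
H+\|y\|^2t\ \ge\ H+\lambda t\ \ge\
\lambda(\|\phi\|^2+q)-\tfrac14(q+\beta-\lambda)^2 .
\]
We use this twice, together with $q^2\le\|y\|^2\|\phi\|^2$. For
$\lambda=\beta$, the last expression is
\[
\beta q+\beta\|\phi\|^2-\tfrac14q^2\ \ge\ \beta q-\delta^2\|\phi\|^2 .
\]
For $\lambda=\|y\|^2$, it is at least
\[
q^2+(\beta+\delta^2)q-\tfrac14(q-\delta^2)^2
=\beta q+\tfrac34(q+\delta^2)^2-\delta^4\ \ge\ \beta q-\delta^4 .
\]
Since $\min\{\delta^2\|\phi\|^2,\delta^4\}\le\delta^3\|\phi\|$, the claim
follows.
\end{proof}

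To state a condition on the radii of the balls, define for $b>0$ and $b'\ge0$
\[
J(b,b'):=\begin{cases}
(b-b'-1)^3-(b-b') & \text{if } b-b'\ge2,\\[4pt]
-\dfrac{[(b'+1)^2-b^2]_+^2}{8b}-\dfrac32 & \text{otherwise.}
\end{cases}
\]
Both branches are nonincreasing in $b'$. The first is at least $-1$ and the
second is at most $-3/2$, so $J$ is nonincreasing in $b'$.

\begin{lemma}\label{lem:barrier}
Let Assumption~\ref{asm} hold with $\rho=1$. Suppose that there are numbers
$b_i\in(0,\bar b\,]$ at the sensors and $b_k=0$ at the anchors such that
\begin{equation}\label{barrier}
\sum_{j\in E[i]}J(b_i,b_j)\ge0\qquad(i=1,\dots,m).
\end{equation}
Then every $\gamma>\Delta(2\bar b+1)^2$ is exact.
\end{lemma}

\begin{proof}
We begin by showing that
\begin{equation}\label{force}
(\|y\|^2-\delta^2)\,y^\top\nu-1\ge J(b,b')
\quad\text{if } \|\nu\|=1,\ \|y-b\nu\|\le b'+1,\ 0\le\delta\le1 .
\end{equation}
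Let $p=y^\top\nu$, so that $p\ge b-b'-1$. If $p\ge0$, the left side is at least
$p^3-p-1$. This exceeds $-3/2$ for $p\ge0$ and increases for $p\ge1$, which
gives \eqref{force} for both branches. If $p<0$, the second branch applies, and
$D:=(b'+1)^2-b^2$ is positive. The hypothesis on $y$ reads
$\|y\|^2\le D+2bp$. Hence
$(\|y\|^2-\delta^2)p\ge Dp+2bp^2\ge-D^2/(8b)$, and \eqref{force} holds again.

Now let $(U,V)$ be stationary. Let $y_i$ be the projection of $w_i$ onto the
closed ball with center $x_i$ and radius $b_i$, and put $\phi_i=w_i-y_i$. Then
$\phi$ vanishes at the anchors, and $\|y_{ij}\|\le2\bar b+1$ on every edge. If
$\phi_i\ne0$, then $y_i=x_i+b_i\nu_i$ with $\nu_i=\phi_i/\|\phi_i\|$, and so
\[
\|y_{ij}-b_i\nu_i\|=\|x_i-y_j\|\le b_j+1\qquad(j\in E[i]).
\]
Apply Lemma~\ref{lem:edge} to each term of \eqref{identity}, and use
$d_{ij}^3\|\phi_{ij}\|\le\|\phi_i\|+\|\phi_j\|$. By \eqref{force} and
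\eqref{degree},
\begin{align*}
0&\ge\sum_{i:\,\phi_i\ne0}\|\phi_i\|\sum_{j\in E[i]}
\Bigl((\|y_{ij}\|^2-d_{ij}^2)\,y_{ij}^\top\nu_i-1\Bigr)
-\sum_{ij\in E}\|y_{ij}\|^2t_{ij}+2\gamma\|S\|_F^2\\
&\ge\sum_{i=1}^m\|\phi_i\|\sum_{j\in E[i]}J(b_i,b_j)
+2\bigl(\gamma-\Delta(2\bar b+1)^2\bigr)\|S\|_F^2 .
\end{align*}
The first term is nonnegative by \eqref{barrier}. Therefore $S=0$.
\end{proof}

It remains to choose the radii.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=1$, $T=(3/2)^h$, and
\[
g_\ell=(16\Delta)^{T-(3/2)^{\ell-1}},\qquad
B_\ell=g_1+\dots+g_\ell\qquad(\ell=1,\dots,h+1),
\]
with $B_0=0$. Then $g_{h+1}=1$, and for $1\le\ell\le h$ we have
\[
g_\ell^3=16\Delta\,g_1g_{\ell+1}^2,\qquad
g_\ell\ge4g_{\ell+1}\ge4,\qquad g_1\le B_\ell\le\tfrac43g_1 .
\]
It follows that
\[
J(B_\ell,B_{\ell-1})=(g_\ell-1)^3-g_\ell
\ge\Bigl(\frac{27}{64}-\frac1{16}\Bigr)g_\ell^3
=\frac{23}{4}\Delta\,g_1g_{\ell+1}^2 .
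\]
Since $g_{\ell+1}+1\le2g_{\ell+1}\le B_\ell/2$, we also have
\begin{align*}
J(B_\ell,B_{\ell+1})
&=-\frac{(g_{\ell+1}+1)^2(2B_\ell+g_{\ell+1}+1)^2}{8B_\ell}-\frac32\\
&\ge-\frac{25}{8}B_\ell\,g_{\ell+1}^2-\frac32
\ \ge\ -\Bigl(\frac{25}{6}+\frac38\Bigr)g_1g_{\ell+1}^2
\ \ge\ -5g_1g_{\ell+1}^2 .
\end{align*}
Let $\ell(i)$ be the number of hops from node $i$ to the nearest anchor, and
set $b_i=B_{\ell(i)}$. A sensor $i$ has a neighbor $j$ with
$\ell(j)=\ell(i)-1$. Its other neighbors, at most $\Delta-1$ in number, satisfy
$\ell(j)\le\ell(i)+1$. The two estimates and the monotonicity of $J$ thus give
\eqref{barrier}. With $\bar b=B_h$, we have $2\bar b+1<3g_1$, and hence
\[
\Delta(2\bar b+1)^2<9\Delta(16\Delta)^{2T-2}<(16\Delta)^{\kappa_h}.
\]
Lemma~\ref{lem:barrier} shows that $\gamma$ is exact.

Accumulation points of BCD are stationary by \cite[Theorem~3]{NN}, so they have
$S=0$. The first equation in \eqref{stationary} then says that the gradient of
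$W\mapsto f(W,W)$ vanishes.
\end{proof}

Next, we show that a much smaller parameter suffices when anchors are
plentiful.

\begin{theorem}\label{thm:theta}
Let Assumption~\ref{asm} hold, and suppose that
$|E_{\rm sa}[i]|\ge\theta|E[i]|$ for all sensors $i$, where $0<\theta\le1$.
Then every $\gamma>(5+2/\sqrt\theta)^2\Delta\rho^2$ is exact.
\end{theorem}

\begin{proof}
Let $\rho=1$ and $\tau=1/\sqrt\theta\ge1$, and give every sensor the radius
$b=\tau+2$. Then
\[
J(b,0)=\tau^3+3\tau^2+2\tau-1\ge\frac{\tau+3}{\theta},\qquad
J(b,b)=-\Bigl(\frac\tau2+3+\frac1{8b}\Bigr)\ge-(\tau+3).
\]
Hence \eqref{barrier} holds, and Lemma~\ref{lem:barrier} applies with
$2\bar b+1=5+2\tau$.
\end{proof}

Finally, we show that the exponent $\kappa_h$ is optimal, even if agreement is
required only at global minimizers. Such minimizers exist under
Assumption~\ref{asm}. Indeed, a bound on $F$ bounds $S$ and all $\alpha_{ij}$,
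hence all $\|w_{ij}\|$, and hence $W$ by following paths to the anchors.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\Delta\ge80$, $h\ge1$, and $\rho>0$. There is a network
satisfying Assumption~\ref{asm}, with $d_{ij}=\rho/2$ on all edges, such that
every global minimizer of $F$ has $U\ne V$ whenever
\[
0<\gamma\le(\Delta/80)^{\kappa_h}\rho^2 .
\]
\end{theorem}

The network is a tree. We first construct an equilibrium in which an edge with
vector $c$ pulls with force $\|c\|^2c$. The vectors $z_i$ below will become the
differences $w_i-x_i$.

\begin{lemma}\label{lem:tree}
Let $d\ge2$, let $M\ge32$ be an integer, and put $\Lambda=M/8$, $T=(3/2)^h$,
and $K=\Lambda^{T-1}/2\ge1$. There is a finite rooted tree, whose leaves are
anchors and whose other nodes are sensors, with node vectors
$z_i\in\mathbb{R}^d$ and edge vectors $c(i,j)=-c(j,i)\in\mathbb{R}^d$ such that
\begin{enumerate}[(a)]
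\item $z_k=0$ at each anchor, and $\|c(i,j)-(z_j-z_i)\|\le1$ on each edge;
\item $\sum_{j\in E[i]}\|c(i,j)\|^2c(i,j)=0$ at each sensor $i$;
\item each sensor has at most $2M+10$ neighbors and is within $h$ hops of an
anchor;
\item $2M$ of the edges at the root have vectors of length $(K+1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each sensor $i$ other than the root will have a state $(z,c,R)$. Here $z=z_i$,
$c$ is the vector of the edge from the parent to $i$, and $R\le K$ satisfies
\begin{equation}\label{state}
\|z\|\le R,\qquad\|z+c\|\le R .
\end{equation}
Fix a unit vector $\nu_0$. The root has $z=0$, one anchor child with edge
vector $0$, and $M$ sensor children in each of the two states
$(\pm\frac{K-1}{2}\nu_0,\pm\frac{K+1}{2}\nu_0,K)$. This gives (d), and it
respects (a), (b), and \eqref{state}.

A sensor in state $(z,c,R)$ receives two groups of children. Put $R'=R-1/2$.

\emph{First group.} These children cancel the term $-\|c\|^2c$ that the parent
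contributes to (b). If $R\le1$, we use one anchor with edge vector $c$. Then
(a) holds because $\|z+c\|\le1$. If $R>1$, we use eight sensors in state
$(z',c/2,R')$, where
\[
z'=z+\frac c2-\frac{z+c}{2R}=\frac z2+\frac{R-1}{2R}(z+c).
\]
The first expression gives (a), and the second gives $\|z'\|\le R'$. Since
$z'+c/2=(R'/R)(z+c)$, condition~\eqref{state} holds.

\emph{Second group.} These children contribute zero in total to (b). One of
them, the \emph{descending child}, leads toward an anchor. If $\|z\|\le1$, the
group consists only of the descending child, which is an anchor with edge
vector $0$.

Otherwise, let $\nu=z/\|z\|$, take a unit vector $\nu^\perp$ orthogonal to
$\nu$, and put
\[
\varepsilon=R'-(\|z\|-1)\in[\tfrac12,R'),\qquad
L_0=(\Lambda R'\varepsilon^2)^{1/3},\qquad L=\min\{\|z\|-1,L_0\}.
\]
The descending child has edge vector $-L\nu$ and node vector
$z'=(\|z\|-1-L)\nu$. It is an anchor if $z'=0$, and otherwise it is a sensor in
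state $(z',-L\nu,R')$. Condition~\eqref{state} holds because
$0\le L\le\|z\|-1\le R'$. To balance this child, define
\[
q_\pm=\frac\varepsilon4\nu\pm
\Bigl(\frac{R'\varepsilon}{4}-\frac{\varepsilon^2}{16}\Bigr)^{1/2}\nu^\perp,
\qquad\lambda=\frac{L}{L_0}\le1 .
\]
We have $\|q_\pm\|^2=R'\varepsilon/4$ and $z-\nu=(R'-\varepsilon)\nu$, from
which
\[
M\bigl(\|q_+\|^2q_++\|q_-\|^2q_-\bigr)=L_0^3\nu,\qquad
\|z-\nu+2q_\pm\|=R' .
\]
We add $M$ sensors in each of the two states
$(z-\nu+\lambda q_\pm,\lambda q_\pm,R')$. They satisfy \eqref{state} because
the segment from $z-\nu$ to $z-\nu+2q_\pm$ lies in the ball of radius $R'$
about the origin. They contribute $L^3\nu$ to (b), which cancels the term
$-L^3\nu$ of the descending child. On all these $2M+1$ edges,
$c(i,j)-(z_j-z_i)=\nu$, so (a) holds.

The number $R$ drops by $1/2$ in each generation, and a sensor with $R\le1$ has
only anchors as children. Thus the tree is finite. Each sensor has at most
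$1+8+1+2M$ neighbors.

It remains to bound the number of hops. The root is adjacent to an anchor.
Suppose that $i_0,\dots,i_h$ are nonroot sensors, each the descending child of
the preceding one. We attach the index $k$ to the quantities of $i_k$. For
$k<h$, the sensor $i_k$ must have $\|z\|>1$ and $L=L_0<\|z\|-1\le R'$. Putting
$\omega_k=\varepsilon_k/R'_k$, we get
\[
L_k/R'_k=(\Lambda\omega_k^2)^{1/3}<1\qquad(0\le k<h).
\]
In particular, $\omega_{h-1}<\Lambda^{1-3/2}$. For $k\le h-2$, we have
$\varepsilon_{k+1}=\varepsilon_k+L_k+1/2$ and $R'_{k+1}<R'_k$. Hence
$\omega_{k+1}\ge L_k/R'_k$, that is,
$\omega_k\le(\omega_{k+1}^3/\Lambda)^{1/2}$. Backward induction gives
$\omega_k<\Lambda^{1-(3/2)^{h-k}}$, and so $\omega_0<\Lambda^{1-T}=1/(2K)$.
This contradicts $\varepsilon_0\ge1/2$ and $R'_0<K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho=2$, so that $d_{ij}=1$. Take the tree of Lemma~\ref{lem:tree} with
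$M=\lfloor(\Delta-10)/2\rfloor$. Then
$\Lambda\ge(\Delta-11)/16\ge\Delta/20$.

For an edge vector $c$, let $l\ge1$ solve $(l^2-1)l=\|c\|^3$. Then
$\|c\|\le l\le\|c\|+1$. Let $\hat c$ have length $l$ and the direction of $c$.
If $c=0$, choose any direction, keeping $\hat c(j,i)=-\hat c(i,j)$. Thus
\[
(\|\hat c\|^2-1)\hat c=\|c\|^2c,\qquad\|\hat c-c\|\le1 .
\]
As the graph is a tree, there are points $w_i$ with $w_j-w_i=\hat c(i,j)$ on
all edges. Put $x_i=w_i-z_i$, and place each anchor $k$ at $a_k=w_k=x_k$.
Lemma~\ref{lem:tree}(a) gives $\|x_{ij}\|\le2$, so Assumption~\ref{asm} holds.

By Lemma~\ref{lem:tree}(b), $W=(w_1,\dots,w_m)$ is a stationary point of the
differentiable convex function
\[
\tilde f(Y)=\frac12\sum_{ij\in E}[\,\|y_{ij}\|^2-1]_+^2
\qquad(y_k=a_k\text{ at the anchors}).
\]
Since $\|w_{ij}\|\ge1$ on all edges, we obtain
$f(Y,Y)\ge\tilde f(Y)\ge\tilde f(W)=f(W,W)$ for all $Y$. Hence $(W,W)$
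minimizes $F$ among the pairs with equal factors.

Let $i$ be the root, and let $A=\sum_{j\in E[i]}(\|w_{ij}\|^2-1)$. All terms
are nonnegative. An edge from Lemma~\ref{lem:tree}(d) has
$\|c\|=(K+1)/2\ge1$, so its term is $\|c\|^3/l\ge\|c\|^2/2>K^2/8$. Using
$\kappa_h\ge2$, we get
\[
A>\frac{MK^2}{4}=\frac{\Lambda^{\kappa_h}}{2}
\ge8\Bigl(\frac{\Lambda}{4}\Bigr)^{\kappa_h}
\ge2\Bigl(\frac{\Delta}{80}\Bigr)^{\kappa_h}\rho^2\ge2\gamma .
\]
Starting from $(W,W)$, replace the two root columns by $u_i=w_i+s$ and
$v_i=w_i-s$. This changes $F$ by
\[
(2\gamma-A)\|s\|^2+\tfrac12|E[i]|\,\|s\|^4,
\]
which is negative for small $s\ne0$. Therefore no pair with equal factors is a
global minimizer.
\end{proof}

For $\Delta>80$, the bound in Theorem~\ref{thm:lower} tends to infinity with
$h$. Thus no threshold depending only on $\Delta$ and $\rho$ exists.

\subsection{Relationship to the range of Nishijima and Nakata}
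The proof of \eqref{old} allows the whole initial residual to concentrate at a
single sensor. Lemma~\ref{lem:barrier} avoids this loss by using a condition
that is checked separately at each sensor.

To see the difference, suppose that a network contains $k$ edge-disjoint
translates of a fixed subnetwork whose least squares error has a positive
infimum $c$. Then $f(U^{(0)},U^{(0)})\ge ck$ for every $U^{(0)}$, so
\eqref{old} requires $\gamma>\sqrt{ck/2}$ even with the best initial point.
Range~\eqref{new} does not change with $k$ as long as $(\Delta,h,\rho)$ stays
fixed. This matters for BCD because each subproblem is $\gamma$-strongly
convex, so an update moves a column by at most $1/\gamma$ times the norm of its
partial gradient.

On the other hand, the bound in \eqref{old} is the smaller one when the total
initial residual is small enough. If $U^{(0)}=V^{(0)}$, one may use the union
of the two ranges.

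\section{Radio range model}\label{sec:radio}
In this section, we assume that there is a radio range $r\in(0,\rho]$ such that
a sensor $i$ and another node $j$ are adjacent exactly when $\|x_i-x_j\|<r$. We
first show that the doubly exponential dependence on $h$ disappears for such
networks. We then consider random placements.

\subsection{Arbitrary placements}
\begin{theorem}\label{thm:radio}
There is a constant $C_d$, depending only on $d$, with the following property.
For a network that has a radio range and satisfies Assumption~\ref{asm}, every
\[
\gamma\ge C_d\,\Delta^{(d+10)/4}\,h^{(d+3)(d+4)/8}\,\rho^2
\]
is exact.
\end{theorem}

\begin{proof}
Let $\rho=1$, and let $\operatorname{dist}$ be the hop distance in the graph of
the sensors with edge set $E_{\rm ss}$. For real $k\ge1$, the sensors within
distance $k$ of a given sensor lie in a cube of side $2kr$. This cube splits
into at most $(3k\sqrt d)^d$ cubes of diameter less than $r$, each containing
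at most $\Delta+1$ sensors. Hence there are constants $C_1,C_2\ge1$, depending
only on $d$, such that
\begin{equation}\label{growth}
|\{j:\operatorname{dist}(i,j)\le k\}|\le C_1\Delta k^d,\qquad
\sum_{j=1}^m e^{-\varepsilon\operatorname{dist}(i,j)}
\le C_2\Delta\varepsilon^{-d}
\end{equation}
for all sensors $i$ and all $0<\varepsilon\le1$. The second bound follows from
the first, since the sum is at most
$\sum_{k=1}^\infty C_1\Delta(k/\varepsilon)^de^{1-k}$. Set
\[
P=13824\,C_1\Delta^2h^{d+3},\qquad
\varepsilon=(2P)^{-1/4}\le1/h,\qquad
K=(4C_2\Delta P\varepsilon^{-d})^{1/4}\ge1 .
\]
The number $10\Delta K^2$ has the form stated in the theorem. We prove that
every $\gamma\ge10\Delta K^2$ is exact.

Let $(U,V)$ be stationary, and put $z_i=w_i-x_i$ and
$\mathcal B=\{i:\|z_i\|>K\}$. It suffices to show that $\mathcal B$ is empty.
Indeed, we then have $\alpha_{ij}\le\|w_{ij}\|^2\le9K^2$. Equation
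\eqref{identity} with $\phi=0$ and \eqref{degree} give
$2\gamma\|S\|_F^2\le18\Delta K^2\|S\|_F^2$, and so $S=0$.

Suppose that $\mathcal B\ne\emptyset$. For a sensor $i$, let
$\eta_i=e^{-\varepsilon\operatorname{dist}(i,\mathcal B)}$, with
$e^{-\infty}=0$. Define
\[
\zeta_i=\min\{\|z_i\|,K\},\quad\omega_{ij}=\min\{\|z_{ij}\|,K\},\quad
N=\sum_{i=1}^m\eta_i,\quad Q=\sum_{i=1}^m\eta_i\zeta_i^4 .
\]
We write each edge as $ij$, where $i$ is a sensor and either $j$ is an anchor
or $\eta_j\le\eta_i$.

First, we bound the edge quantities by using \eqref{identity} with
$\phi_i=\eta_iz_i$. For an edge $ij$, put $\chi=1-\eta_j/\eta_i$ if $j$ is a
sensor with $\eta_j<\eta_i$, and put $\chi=0$ otherwise. Then
$\phi_{ij}=\eta_i(w_{ij}-\xi)$, where $\xi=x_{ij}-\chi z_j$. We have
$\chi\le\varepsilon$, and $\chi>0$ implies $j\notin\mathcal B$. Thus
\[
\|\xi\|\le\mu_j:=1+\varepsilon\zeta_j\le2K .
\]
Dropping the indices, we write the term of this edge in \eqref{identity} as
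\[
\eta\,\alpha(\alpha+d_{ij}^2-w^\top\xi)-(1-\eta)\alpha t .
\]
Since $\|w\|^2\le|\alpha|+t+1$ and $\mu^2|\alpha|\le\alpha^2/4+\mu^4$,
\[
\alpha(\alpha+d_{ij}^2-w^\top\xi)
\ge\tfrac12\alpha^2-1-\mu^2\|w\|^2
\ge\tfrac14\alpha^2-3\mu^4-9K^2t .
\]
If $\eta<1$, neither endpoint is in $\mathcal B$, and so $\alpha\le9K^2$. The
term of the edge is therefore at least $\eta(\alpha^2/4-3\mu^4)-9K^2t$. By
\eqref{degree}, we have $2\gamma\|S\|_F^2\ge10K^2\sum_{ij\in E}t_{ij}$. Hence
\eqref{identity} gives
\[
\sum_{ij\in E}\eta_i\bigl(\tfrac14\alpha_{ij}^2+K^2t_{ij}\bigr)
\le3\sum_{ij\in E}\eta_i\mu_j^4 .
\]
From $\|z_{ij}\|^2\le2\|w_{ij}\|^2+2$, we get
$\omega_{ij}^2\le2|\alpha_{ij}|+4+\min\{2t_{ij},K^2\}$. Squaring gives
$\omega_{ij}^4\le48(\alpha_{ij}^2/4+K^2t_{ij}+1)$. Moreover,
$1\le\mu_j^4\le8(1+\varepsilon^4\zeta_j^4)$, adjacent sensors satisfy
$\eta_i\le3\eta_j$, and $\zeta_j=0$ at an anchor. Combining these estimates, we
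obtain
\begin{equation}\label{energy}
\sum_{ij\in E}\eta_i\omega_{ij}^4\le192\sum_{ij\in E}\eta_i\mu_j^4
\le4608\,\Delta(N+\varepsilon^4Q).
\end{equation}

Next, we bound $Q$ by the edge quantities. For each sensor $p$, fix a shortest
path $\pi_p$ to the set of anchors. Then
$\zeta_p\le\sum_{ij\in\pi_p}\omega_{ij}$, and so
$\zeta_p^4\le h^3\sum_{ij\in\pi_p}\omega_{ij}^4$. If $ij\in\pi_p$, then
$\operatorname{dist}(p,i)\le h$. This implies $\eta_p\le3\eta_i$, and by
\eqref{growth} it also implies that an edge lies on at most $C_1\Delta h^d$ of
the paths. Together with \eqref{energy}, this yields
\[
Q\le3C_1\Delta h^{d+3}\sum_{ij\in E}\eta_i\omega_{ij}^4
\le P(N+\varepsilon^4Q)=PN+\frac Q2 .
\]
Finally, \eqref{growth} gives $N\le C_2\Delta\varepsilon^{-d}|\mathcal B|$.
Therefore
\[
K^4|\mathcal B|\le Q\le2PN\le\tfrac12K^4|\mathcal B|,
\]
which is a contradiction.
\end{proof}

\subsection{Random placements}
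Fix $d$ and $\beta>0$. Place $m\ge3$ sensors and $n=\lceil\beta m\rceil$
anchors independently and uniformly in $[0,1]^d$, and use a radio range
$r\in(0,1]$ that may depend on $m$. The experiments in \cite{NN} have
$\beta=0.1$. Sensors with no path to an anchor cannot be localized, and we
delete them.

\begin{corollary}\label{cor:random}
There is a constant $C=C(d,\beta)$ such that the following holds with
probability at least $1-2/m$. For all values of the measured distances, every
\[
\gamma\ge C\bigl(mr^d+(\log m)^{(d^2+9d+32)/8}\bigr)\rho^2,
\qquad\rho=\max\Bigl\{r,\max_{ij\in E}d_{ij}\Bigr\},
\]
is exact.
\end{corollary}

\begin{proof}
The constants below depend only on $d$ and $\beta$. Given the position of a
sensor, each other node is adjacent to it independently, with probability
between $(r/(2\sqrt d))^d$ and $(2r)^d$. By the Chernoff and union bounds, all
sensors have degree at most $C_3(mr^d+\log m)$ with probability at least
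$1-1/m$.

Suppose first that $mr^d\ge C_4\log m$, where $C_4$ is sufficiently large. By
the same bounds, with probability at least $1-1/m$, every sensor has at least
$mr^d/C_5$ anchors as neighbors. Theorem~\ref{thm:theta} then applies with a
constant $\theta$ and $\Delta=O(mr^d)$.

Suppose next that $mr^d<C_4\log m$, so that $\Delta=O(\log m)$. We may generate
the network by placing $m+n$ points and then choosing $n$ of them uniformly as
anchors. Before this choice, join all pairs of points at distance less than
$r$, and fix an integer $k$. For each point whose component has more than $k$
points, select $k$ other points within $k$ hops of it. The probability that
none of them becomes an anchor is at most $(1+\beta)^{-k}$. For
$k=\lceil C_6\log m\rceil$ with $C_6$ large, all these selections contain an
anchor with probability at least $1-1/m$. In the remaining components, any two
points are within $k$ hops of each other. Cutting each path at its first
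anchor, we see that the retained sensors satisfy Assumption~\ref{asm}(b) with
$h=k$. Theorem~\ref{thm:radio} now gives the claim, because
$(d+10)/4+(d+3)(d+4)/8=(d^2+9d+32)/8$.
\end{proof}

For example, the sparse planar experiments in \cite{NN} use $r=\sqrt{10/m}$.
There, a polylogarithmic multiple of $\rho^2$ is exact. In contrast,
\eqref{old} requires at least the order $\sqrt m\,\rho^2$ whenever the
root-mean-square residual of the initial point is of order $\rho^2$.

\section{Conclusion}\label{sec:conclusion}
We showed that the two factors in problem~\eqref{prob} agree at all stationary
points for a penalty parameter that depends on neither the initial point nor
the number of sensors. For $d\ge2$ and $\Delta\ge80$, the smallest threshold
valid for all networks satisfying Assumption~\ref{asm} lies between
$(\Delta/80)^{\kappa_h}\rho^2$ and $(16\Delta)^{\kappa_h}\rho^2$. We also gave
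thresholds for networks with many anchors, for networks with a radio range, and
for random networks.

Three questions remain open. First, the networks in Theorem~\ref{thm:lower} use
measurement errors, and we do not know whether the exponent $\kappa_h$ is
needed for stationary points when the distances are exact. Second, we have no
lower bound matching the exponents in Theorem~\ref{thm:radio}. Finally, our
results concern the agreement of the factors. It would be useful to know when
the number of BCD sweeps needed for a given accuracy per sensor is also
independent of $m$.

\end{document}
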